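# Estimating a bounded parameter simultaneously for all symmetric distributions

Claude

*Autonomous unpublished manuscript*

**Summary**

We study estimation, under squared error loss, of a centre of symmetry known to lie in an interval, when nothing else is known about the errors. We show that: **(i)** for all sample sizes exceeding an absolute constant, a single estimator has strictly smaller risk than the truncated sample mean for every nondegenerate symmetric error distribution, every scale and every parameter value; **(ii)** such an estimator can be chosen asymptotically efficient at every symmetric density with finite Fisher information, which is impossible without the constraint; and **(iii)** for intervals of length of order $n^{-1/2}$, it can attain in the limit the risk of an admissible Bayes procedure designed for the true density. We also give an explicit improvement for unimodal errors and any $n\ge2$, and show that symmetry cannot be replaced by a zero mean.

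*AMS subject classifications:* 62C15, 62F10, 62F30, 62G05, 62G35.

*Keywords and phrases:* Adaptive estimation, inadmissibility, restricted parameter space, robustness, simultaneous dominance, symmetric distributions, unknown scale.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are symmetrically distributed about $\theta\in[-m,m]$, and that $\theta$ is to be estimated under squared error loss. The benchmark is the truncated mean $\delta_0=\Pi(\bar X)$, where $\Pi$ is the projection onto the parameter space. It is the maximum likelihood estimator for normal errors, whether or not the variance is known.

For normal errors with known variance, Casella and Strawderman (1981) showed that the Bayes estimator for the uniform prior on $\{-m,m\}$ dominates $\delta_0$ when $m$ is at most one standard error. Improvements for larger $m$ are due to Moors (1981) and Charras and van Eeden (1991), and are compared by Dou and van Eeden (2009). Shao and Strawderman (1996) found explicit improvements for a half-line. For unknown scale, Jafari Jozani, Marchand and Strawderman (2012) improve on the untruncated mean, while Kortbi and Marchand (2012) place the bound on the signal to noise ratio.

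Marchand and Perron (2005, 2009) asked for *simultaneous* dominance: one estimator that improves on $\delta_0$ throughout a class of models. Corollary 5 of their 2009 paper is the earlier result closest to ours. It covers one observation from a scale mixture of normals whose precision $V$ satisfies $E(V^{1/2})/E(V^{3/2})\ge\ell$, for a known $\ell>0$. How large can the class of models be?

We prove that, once $n$ exceeds an absolute constant, it can be the class of **all** symmetric distributions. No bound on the scale, moment condition, density or unimodality is needed, and the errors need not be identically distributed. This is Theorem 1 in Section 2, which also covers the half-line.

Section 3 shows that this robustness has no asymptotic cost. When $\theta$ is unrestricted, $\bar X$ is admissible at the normal model (Blyth, 1951), so an estimator that is never worse there equals $\bar X$ almost everywhere. Hence the adaptive estimators of Beran (1974) and Stone (1975) must lose to $\bar X$ somewhere at each sample size. Comparisons in the tradition of Chernoff and Savage (1958) are accordingly asymptotic, and the finite-sample results of Gupta, Lee and Price (2023) are deviation bounds. Theorem 2 shows that any bound on $|\theta|$, however large, makes exact dominance and full adaptation compatible. Theorem 3 carries the known-variance normal improvements, including Casella and Strawderman's, over to the nonparametric model.

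Section 4 treats small samples and asymmetric errors. The constants in Theorem 1 are far from practical, and we claim no finite-sample admissibility for our estimators.

## 2. General theory

Let $X_i=\theta+\varepsilon_i$, $i=1,\dots,n$. We denote by $\mathcal H_n$ the class of all laws of $\varepsilon$ such that

$$(\varepsilon_1,\dots,\varepsilon_n)\overset{d}{=}(s_1\varepsilon_1,\dots,s_n\varepsilon_n)\quad\text{for every } s\in\{-1,1\}^n. \tag{1}$$

This is the orthant symmetry of Efron (1969).

**Example 1.** *The class $\mathcal H_n$ contains all independent symmetric errors: normal, Laplace, logistic, Student, Cauchy, discrete, or any combination of these with unequal scales. It also contains every spherically symmetric law.*

In this section, $\Theta=[-m,m]$, or $\Theta=[0,\infty)$, in which case we set $m=\infty$. Write $R(\theta,\delta)=E(\delta-\theta)^2$. We say that $\delta$ *dominates $\delta_0$ on $\mathcal H_n$* if $R(\theta,\delta)<R(\theta,\delta_0)$ for every $\theta\in\Theta$ and every law in $\mathcal H_n$ with $P(\varepsilon=0)<1$ and $R(\theta,\delta_0)<\infty$.

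Given $a=(|\varepsilon_1|,\dots,|\varepsilon_n|)$, we may write $\varepsilon_i=s_ia_i$ with independent uniform signs. We denote conditional probability, expectation and risk by $P_a$, $E_a$ and $R_a$. Throughout, $Z$ is standard normal.

**Lemma 1.** *Let $W=\sum s_ib_i$, with $0\le b_i\le b$ and $\tau^2=\sum b_i^2$. Then*

*(a) $EW^4\le3\tau^4$, and $P(W>t)\le\exp(-t^2/2\tau^2)$ for $t>0$;*

*(b) $|E\varphi(W)-E\varphi(\tau Z)|\le c_0b$ for every 1-Lipschitz $\varphi$, with $c_0$ absolute;*

*(c) $P(0\le W\le b)\ge b/100$ whenever $\tau\le1$ and $b\le1$.*

**Proof.** See Appendix.

We now construct the estimator. Let $D_-(t)$ and $D_+(t)$ be the distances from $\Pi(t)$ to the left and right ends of $\Theta$, with $D_+=\infty$ for the half-line. The function $D=D_-\wedge D_+$ is 1-Lipschitz. Put

$$r_i=(X_i-\bar X)/n,\qquad S=\|r\|,\qquad \omega=S\wedge m.$$

With $D_\pm$ evaluated at $\bar X$, define

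$$\begin{aligned}
g_1&=\omega\{I_{[D_-=0]}-I_{[D_+=0]}\},\\
g_2&=\omega\{I_{[0<D_+\le\omega]}-I_{[0<D_-\le\omega]}\},\\
g_3&=\frac{\omega^2}{\omega+D_-}-\frac{\omega^2}{\omega+D_+}.
\end{aligned}$$

For a constant $\Lambda$, let $\chi(z)=1\wedge(\Lambda+2-z)_+$, and define $g_4=G(\bar X,r)$, where

$$G(t,u)=-(\|u\|\wedge m)\sum_{i=1}^n\Big(\frac{u_i}{\|u\|}\Big)^3\chi\Big(\frac{D(t-u_i)}{\|u\|}\Big).$$

All four corrections are zero when $S=0$. Our estimator is

$$\delta^*=\Pi(\delta_0+\gamma g),\qquad g=Kg_1+Ng_2+g_3+Bg_4. \tag{2}$$

**Remark 1.** *The inward move $g_1$ is the device of Charras and van Eeden (1991). The outward move $g_2$ near the boundary follows an idea of Shao and Strawderman (1996), and $g_3$ resembles the correction of Bickel (1981). These three suffice when the conditional law of $\bar X$ is nearly normal. When it is not, some error is large, and its sign can be read from the residuals. The term $g_4$ turns this information into a gain. Corrections by cubed residuals appear in Kagan (1966).*

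For the next two lemmas, fix $\theta$ and $a$, and write

$$U=\varepsilon/n,\quad \sigma=\|U\|,\quad e=\sum U_i=\bar X-\theta,\quad \Delta=\delta_0-\theta,\quad d=D(\theta).$$

The gain will be measured by

$$\Gamma=\frac{(\sigma\wedge m)^2\sigma^2}{(\sigma+d)^2}\qquad(\Gamma=0\text{ if }\sigma=0).$$

The construction is equivariant under rescaling and reflection. For $a\ne0$ we may therefore assume that $\sigma=1$ and $d=D_-(\theta)$. Set $b_i=a_i/n$, $b=\max b_i$ and $m_1=1\wedge m$. Then $\Gamma=m_1^2/(1+d)^2$, and

$$S^2=1-\frac{e^2}{n},\qquad \|r-U\|=\frac{|e|}{\sqrt n},\qquad |\Delta|\le|e|\wedge2m,\qquad \frac1{1+D(\bar X)}\le\frac{1+|e|}{1+d}. \tag{3}$$

**Lemma 2.** *There are positive absolute constants $K,N,\Lambda,b_0,n_1$ such that, for $n\ge n_1$, the correction $g_0=Kg_1+Ng_2+g_3$ satisfies*

*(a) $E_a[\Delta g_0]\le2(N+1)m_1^2$ in all cases;*

*(b) $E_a[\Delta g_0]\le-\Gamma/16$ if $d>\Lambda$ or $b\le b_0$.*

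**Proof.** See Appendix.

**Lemma 3.** *(a) We always have $E_a[\Delta G(\bar X,U)]\le0$. If $d\le\Lambda$, then $E_a[\Delta G(\bar X,U)]\le-b^5m_1^2/200$.*

*(b) For a constant $c_1$ depending only on $\Lambda$, we have $E_a|\Delta\{g_4-G(\bar X,U)\}|\le c_1\Gamma/\sqrt n$.*

**Proof.** (a) The variable $e_i=e-U_i$ is independent of $s_i$. Averaging the $i$th term over $s_i$ gives

$$E_a[\Delta G(\bar X,U)]=-\frac{m_1}{2}\sum_i b_i^3\,E_a\Big[\chi(D(\theta+e_i))\{\Pi(\theta+e_i+b_i)-\Pi(\theta+e_i-b_i)\}\Big].$$

Each expectation on the right is nonnegative. Suppose that $d\le\Lambda$, and take $i$ with $b_i=b$. By Lemma 1(c), the event $0\le e_i\le b$ has probability at least $b/100$. On this event $\chi=1$, and the difference in braces is at least $\Pi(\theta+b)-\theta\ge b\wedge m\ge bm_1$. This proves (a).

(b) For $\|u\|\le1$ we have $|G(t,u)|\le m_1$, and $G(t,u)=0$ if $D(t)>\Lambda+3$. Put $z=\|r-U\|$, so that $1-S\le z$. If $S\ge1/2$ and $D(t)\le\Lambda+3$, then

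$$|\omega-m_1|\le m_1z,\qquad \|r/S-U\|\le2z,\qquad |D(t-r_i)/S-D(t-U_i)|\le(2\Lambda+9)z.$$

Also, $\sum|x_i^3-y_i^3|\le3\|x-y\|$ for unit vectors $x,y$. Therefore

$$|g_4-G(\bar X,U)|\le(2\Lambda+16)\,m_1\frac{|e|}{\sqrt n}\,I_{[D(\bar X)\le\Lambda+3]}.$$

This bound also holds when $S<1/2$, since then $z>1/2$. By (3), the indicator is at most $(\Lambda+4)^2(1+|e|)^2/(1+d)^2$, and $|\Delta|\le m_1(2+|e|)$. The result follows from $E_ae^4\le3$. ∎

**Theorem 1.** *There are positive absolute constants $K,N,\Lambda,B,\gamma,c,n_0$ with the following property. For every $n\ge n_0$, every $m\in(0,\infty]$, every $\theta\in\Theta$ and every $a\in[0,\infty)^n$, the estimator (2) satisfies*

$$R_a(\theta,\delta^*)\le R_a(\theta,\delta_0)-c\,\frac{(\sigma\wedge m)^2\sigma^2}{(\sigma+D(\theta))^2},\qquad \sigma=\frac{\|a\|}{n}. \tag{4}$$

*In particular, $\delta^*$ dominates $\delta_0$ on $\mathcal H_n$.*

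**Proof.** If $a=0$, both estimators equal $\theta$. Otherwise normalize as above. Take the constants of Lemma 2 and $B=200(2N+3)/b_0^5$. We claim that

$$E_a[\Delta\{g_0+BG(\bar X,U)\}]\le-\Gamma/16.$$

If $d>\Lambda$ or $b\le b_0$, this follows from Lemmas 2(b) and 3(a). In the remaining case, Lemmas 2(a) and 3(a) bound the left side by $-m_1^2\le-\Gamma$.

By Lemma 3(b), it follows that $E_a[\Delta g]\le-\Gamma/32$ for $n\ge n_0=\max\{n_1,(32Bc_1)^2\}$.

Next, $g_1,g_2,g_4$ are bounded in absolute value by $m_1$ and vanish when $D(\bar X)>\Lambda+3$, while $|g_3|\le m_1/(1+D(\bar X))$. By (3), $E_ag^2\le c_2\Gamma$ with $c_2$ absolute. Projection onto $\Theta$ cannot increase the loss, so the choice $\gamma=1/(32c_2)$ gives

$$R_a(\theta,\delta^*)-R_a(\theta,\delta_0)\le2\gamma E_a[\Delta g]+\gamma^2E_ag^2\le-\gamma\Gamma/32.$$

This is (4). Averaging over $a$ yields the last assertion. ∎

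**Remark 2.** *When $m$ is comparable to $\sigma$, or $\theta$ is within a few $\sigma$ of the boundary, (4) removes a fraction of the risk that does not decrease with $n$. Far from the boundary the gain has order $\sigma^4/d^2$, which is the best possible order. Indeed, for normal errors with $\mathrm{Var}(\bar X)=\sigma_0^2$, the van Trees inequality with a squared cosine prior shows that no estimator gains more than $4\pi^2\sigma_0^4/m^2$ throughout $|\theta|\le m/2$.*

## 3. Simultaneous dominance by efficient estimators

The gain in (4) is only polynomially small, so it can pay for the occasional mistakes made in switching to a much better estimator. From now on $\Theta=[-m,m]$, and in this section we choose units so that $m\le1$.

Let $\mathcal F$ be the class of symmetric, absolutely continuous densities $f$ with finite Fisher information $\mathcal I_f=\int\eta_f^2f$, where $\eta_f=-f'/f$. "Under $f$" means that the errors are i.i.d. with density $f$.

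We use a one-step estimator with a series estimate of the score, in the manner of Beran (1974) and Newey (1988). Fix odd, smooth, compactly supported functions $\xi_1,\xi_2,\dots$ whose span is uniformly dense in the odd continuous functions vanishing at infinity. For an integer $\ell\ge1$, put $\xi=(\xi_1,\dots,\xi_\ell)^T$ and $q(y)=y^2\{1\wedge(2-|y|/\ell)_+\}$. To a probability measure $P$ attach

$$\Phi=(A,\Sigma,C)=\Big(\int\xi'\,dP,\ \int\xi\xi^T\,dP,\ \int q\,dP\Big).$$

The integrands are even, bounded and Lipschitz, and $C\le4\ell^2$ is a truncated variance. The quantities

$$\kappa=(\Sigma+\ell^{-1}\mathrm{Id})^{-1}A,\qquad J=\kappa^TA,\qquad \beta=\frac{\kappa}{\max(J,1/\ell)},\qquad v=\beta^T\Sigma\beta$$

are bounded Lipschitz functions of $\Phi$.

Let $\tilde\theta$ be the projection onto $\Theta$ of the root of $\sum\arctan(X_i-t)=0$. A hat denotes evaluation at the empirical law of the $X_i-\tilde\theta$. Subscripts $a$ and $f$ denote evaluation at the empirical law of the $a_i$ and at $f$. Define

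$$T=\tilde\theta+\frac1n\sum_i\hat\beta^T\xi(X_i-\tilde\theta).$$

We call $(\theta,a)$ *active* if $P_a(\hat C\ge1/\ell)>0$. Finally, suppressing $n$ and $\theta$, let

$$\rho_0(v)=nE\{\Pi(\theta+\sqrt{v/n}\,Z)-\theta\}^2=E\varphi(\sqrt v\,|Z|),$$

where

$$\varphi(x)=\tfrac12\{x\wedge\sqrt n(m-\theta)\}^2+\tfrac12\{x\wedge\sqrt n(m+\theta)\}^2. \tag{5}$$

The function $\rho_0$ is nondecreasing and 1-Lipschitz. Below, $O$ and $o$ refer to $n\to\infty$ with $\ell$ fixed. They are uniform in $m\le1$, in $\theta$, and in the values of $a$ or $f$ under consideration.

**Lemma 4.** *(a) Consider either $P_a$ with $(\theta,a)$ active and $\Phi_0=\Phi_a$, or sampling under $f\in\mathcal F$ with $C_f\ge2/\ell$ and $\Phi_0=\Phi_f$. In every $L^p$, $p<\infty$, both $\hat\Phi-\Phi_0$ and $T-\theta$ are $O(n^{-1/2})$. If $J(\Phi_0)\ge1/\ell$, then, in the same sense,*

$$T-\theta=\frac1n\sum_i\beta(\Phi_0)^T\xi(\varepsilon_i)+O(n^{-1}).$$

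*Moreover, every active pair satisfies $n\sigma^2\ge1/(9\ell)$.*

*(b) For fixed $L>0$ and all $(\theta,a)$,*

$$E_a[n(\delta_0-\theta)^2\wedge L^2]\ge\rho_0(C_a)-48\ell^4/L^2-o(1).$$

*(c) For fixed $f\in\mathcal F$, as $\ell\to\infty$, we have $J_f\to\mathcal I_f$, $v_f\to1/\mathcal I_f$, and $\beta_f^T\xi\to\eta_f/\mathcal I_f$ in $L^2(f)$. Also $C_f\uparrow\mathrm{Var}(f)\in[1/\mathcal I_f,\infty]$, with $\mathrm{Var}(f)=1/\mathcal I_f$ only for normal $f$.*

**Proof.** See Appendix.

**Theorem 2.** *For every fixed $m\in(0,\infty)$ there are estimators $\delta_n$ such that*

*(a) $\delta_n$ dominates $\delta_0$ on $\mathcal H_n$ for every $n\ge n_0$;*

*(b) under every $f\in\mathcal F$,*

$$\sup_{|\theta|\le m}\ nE\Big[\delta_n-\Pi\Big(\theta+\frac1{n\mathcal I_f}\sum_i\eta_f(\varepsilon_i)\Big)\Big]^2\to0.$$

*In particular, $nR(\theta,\delta_n)\to1/\mathcal I_f$ for $|\theta|<m$.*

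**Proof.** Take $m=1$ and first fix $\ell$. Let $\lambda(x)=1\wedge(\ell x-1)_+$ and $u=\lambda(J)\lambda(C-v)$. Set

$$\delta'=\delta_0+\hat u^6(\Pi T-\delta_0),\qquad \delta_{n,\ell}=\frac1n\delta^*+\Big(1-\frac1n\Big)\delta'.$$

*Dominance.* For an inactive pair, $\delta'=\delta_0$. Convexity and (4) then give a strict gain if $a\neq0$.

For an active pair, choose $L$ with $48\ell^4/L^2=1/(4\ell)$, and put

$$Q=n(\Pi T-\theta)^2-\{n(\delta_0-\theta)^2\wedge L^2\}.$$

All moments of $Q$ are $O(1)$, and convexity gives

$$n\{R_a(\theta,\delta')-R_a(\theta,\delta_0)\}\le E_a[\hat u^6Q].$$

Suppose that $u_a>0$, so that $J_a>1/\ell$ and $C_a-v_a>1/\ell$. By Lemma 4(a), $\sqrt n(T-\theta)$ is within $O(n^{-1/2})$ of a sum of random signs with variance $v_a$ and coefficients $O(n^{-1/2})$. Lemma 1(b), with truncation controlled by Lemma 1(a), gives $nE_a(\Pi T-\theta)^2=\rho_0(v_a)+o(1)$. One of the two thresholds in (5) is at least $\sqrt n$, so

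$$\rho_0(C_a)-\rho_0(v_a)\ge(C_a-v_a)/2-o(1).$$

With Lemma 4(b), we conclude that for large $n$, $E_aQ\le-1/(8\ell)$ whenever $u_a>0$.

For each $\zeta>0$ there is a $c_\zeta$ such that $|\hat u^6-u_a^6|\le\zeta u_a^6+c_\zeta|\hat u-u_a|^6$. Choose $\zeta$, depending only on $\ell$, with $\zeta E_a|Q|\le1/(8\ell)$. Then for large $n$ and every active pair, including those with $u_a=0$,

$$E_a[\hat u^6Q]\le u_a^6\{E_aQ+\zeta E_a|Q|\}+c_\zeta E_a\big[|\hat u-u_a|^6|Q|\big]\le O(n^{-3}).$$

On the other hand, Lemma 4(a) gives $\Gamma\ge(\sigma\wedge1)^4/4\ge1/(324\ell^2n^2)$. Hence

$$R_a(\theta,\delta_{n,\ell})-R_a(\theta,\delta_0)\le-\frac{c}{324\ell^2n^3}+O(n^{-4}).$$

Thus $\delta_{n,\ell}$ dominates $\delta_0$ on $\mathcal H_n$ for all $n$ beyond some $n(\ell)$.

*Efficiency.* By Lemma 4(a), there is a constant $k_\ell$ with two properties:

- if $J_f,C_f\ge3/\ell$, the remainder in the expansion of $T$ has $L^2$ norm at most $k_\ell/n$;
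- if also $C_f-v_f\ge3/\ell$, then $P(\hat u<1)\le k_\ell/n^2$, by Markov's inequality in $L^4$.

Choose $\ell_n\to\infty$ so slowly that eventually $n\ge n(\ell_n)$ and $k_{\ell_n}\le n^{1/4}$. Put $\delta_n=\delta_{n,\ell_n}$ for these $n$, and $\delta_n=\delta^*$ for the finitely many others. Then (a) holds.

For (b), note that

$$|\delta_{n,\ell}-\Pi T|\le2/n+|\delta_0-\Pi T|\,I_{[\hat u<1]}.$$

By the first property and Lemma 4(c), $\Pi T$ satisfies the limit in (b). If $f$ is not normal, the second property eventually applies and gives $nP(\hat u<1)\to0$. If $f$ is normal, the projected quantity in (b) is exactly $\delta_0$, so $nE(\delta_0-\Pi T)^2\to0$. In both cases (b) follows. ∎

**Example 2.** *At interior points, $R(\theta,\delta_n)/R(\theta,\delta_0)$ tends to $1/2$ for Laplace errors, to $9/\pi^2$ for logistic errors, and to $0$ for Cauchy errors. Yet for every $n\ge n_0$ the ratio is below one under all nondegenerate symmetric errors, including the normal.*

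The classical dominance results concern intervals whose length is comparable to the standard error. After a change of units, this is the case $m=n^{-1/2}$. If $f$ were known, the limiting problem would be to estimate $t=\sqrt n\,\theta\in[-1,1]$ from one $N(t,1/\mathcal I_f)$ observation. For $\psi:\mathbb R\times(0,\infty)\to[-1,1]$, write

$$\rho_\psi(t,v)=E\{\psi(t+\sqrt vZ,v)-t\}^2.$$

**Theorem 3.** *Let $m=n^{-1/2}$. Suppose that $\psi$ is continuous and that, for each $v>0$, $\psi(\cdot,v)$ is at least as good as the maximum likelihood estimator in the model $N(t,v)$, $|t|\le1$. Then there are estimators $\delta_n$ that dominate $\delta_0$ on $\mathcal H_n$ for every $n\ge n_0$ and satisfy, under every $f\in\mathcal F$,*

$$\sup_{|\theta|\le m}\big|nR(\theta,\delta_n)-\rho_\psi(\sqrt n\,\theta,1/\mathcal I_f)\big|\to0.$$

**Proof.** Fix $\ell$, and let $F=c(C\wedge1)^2/4$ with $c$ from (4). Since $n\sigma^2\ge C_a$, Theorem 1 gives $nR_a(\theta,\delta^*)\le nR_a(\theta,\delta_0)-F_a$. With $\lambda$ as before and $\psi(\cdot,0)=0$, define

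$$w=\frac{\lambda(J)\lambda(C)\lambda(v)\,F}{F+2(v-C)_++1/\ell},\qquad \delta_{n,\ell}=(1-\hat w)\delta^*+\hat w\,n^{-1/2}\psi(\sqrt nT,\hat v).$$

For inactive pairs this is $\delta^*$. For active pairs, replacing $\hat w$ by $w_a$ changes $nR_a$ by $o(1)$, because all rescaled estimates lie in $[-1,1]$.

If $w_a>0$, then $J_a,v_a>1/\ell$. By Lemmas 4(a) and 1(b), and uniform continuity of $\psi$ on compact sets,

$$E_a\{\psi(\sqrt nT,\hat v)-t\}^2=\rho_\psi(t,v_a)+o(1).$$

The hypothesis on $\psi$, and Lemma 4(b) with $L$ arbitrarily large, give

$$\rho_\psi(t,v_a)\le\rho_0(v_a)\le nR_a(\theta,\delta_0)+(v_a-C_a)_++o(1).$$

By convexity and the definition of $w$,

$$\begin{aligned}n\{R_a(\theta,\delta_{n,\ell})-R_a(\theta,\delta_0)\}&\le-(1-w_a)F_a+w_a(v_a-C_a)_++o(1)\\&\le-\tfrac12(1-w_a)F_a+o(1).\end{aligned}$$

Here $1-w_a\ge1/(1+c\ell)$. Also, since $|\tilde\theta-\theta|\le2n^{-1/2}$, active pairs have $C_a\ge1/\ell-o(1)$. So the bound is uniformly negative for large $n$, and $\delta_{n,\ell}$ then dominates $\delta_0$ on $\mathcal H_n$.

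Under $f$ with $J_f,C_f,v_f\ge2/\ell$, Lemma 4(a) and the Berry–Esseen theorem give, uniformly,

$$|nR(\theta,\delta_{n,\ell})-\rho_\psi(t,v_f)|\le8(1-w_f)+o(1).$$

Let $\ell_n\to\infty$ so slowly that eventually dominance holds and this $o(1)$ is at most $1/\ell_n$. Use $\delta^*$ for the finitely many other $n$. By Lemma 4(c), $w_f\to1$ and $v_f\to1/\mathcal I_f$ for every $f\in\mathcal F$. Continuity of $\rho_\psi$ completes the proof. ∎

**Example 3.** *By Corollary 1(a) of Marchand and Perron (2009), Theorem 3 applies to*

$$\psi(z,v)=\mathrm{sgn}(z)\{|z|\wedge\tanh(|z|/v)\}.$$

*Whenever $nm^2\mathcal I_f\le1$, the limiting risk is that of the boundary uniform Bayes rule $\tanh(\mathcal I_fz)$, which is admissible and minimax (Casella and Strawderman, 1981).*

The restriction on $\mathcal I_f$ is not needed for admissibility.

**Corollary 1.** *The estimators of Theorem 3 can be chosen so that, for every $f\in\mathcal F$, their limiting risk is that of an admissible proper Bayes rule in the model $N(t,1/\mathcal I_f)$, $|t|\le1$.*

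**Proof.** For each $v$, consider the game whose payoff is the risk at $t\in[-1,1]$ minus the risk of the maximum likelihood estimator. By the minimax theorem for compact parameter and action spaces, least favourable priors exist, and some rule $\psi(\cdot,v)$ is minimax and Bayes against each of them. The value is at most zero, so this rule is at least as good as the maximum likelihood estimator. It is the common posterior mean of these priors, and is admissible as a unique Bayes rule.

The minimal average payoff is jointly continuous in $v$ and the prior. Hence, as $v_k\to v$, weak limits of least favourable priors are least favourable. Posterior means are jointly continuous in $z$, $v$ and the prior, so $\psi$ is continuous and Theorem 3 applies. ∎

## 4. Small samples and asymmetric distributions

For unimodal errors, two observations suffice and the improvement is explicit. For $n\ge2$, let

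$$V=nm-\sum_{i\ge3}X_i,\qquad Y_1=X_1-m-V_+,\qquad Y_2=-X_2-m-(-V)_+.$$

Then $Y_1-Y_2=n(\bar X-m)$. Define

$$k(y_1,y_2)=y_1\{I_{[y_1<y_2<2y_1]}-2I_{[y_2<y_1<2y_2]}\}$$

on $(0,2nm)^2$, and $k=0$ elsewhere.

**Theorem 4.** *Let $n\ge2$. Suppose that the errors are independent and that $\varepsilon_1,\varepsilon_2$ have densities unimodal about $0$. Then*

$$\delta=\Pi\Big(\delta_0+\frac{k(Y_1,Y_2)}{100n}\Big)$$

*satisfies $R(\theta,\delta)\le R(\theta,\delta_0)$ for all $|\theta|\le m$, with strict inequality if the two densities are everywhere positive. In particular, the maximum likelihood estimator of a bounded normal mean with unknown variance is inadmissible for every $n\ge2$.*

**Proof.** Condition on $X_3,\dots,X_n$. Since $|\theta|\le m$, the variables $Y_1,Y_2$ are independent with nonincreasing densities on $(0,\infty)$. On $(0,2nm)^2$, their joint density is therefore a positive mixture of indicators of rectangles $(0,x_1)\times(0,x_2)$.

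On this square, $\delta_0=m-(y_2-y_1)_+/n$. So $n^2$ times the difference in losses is at most

$$\frac{k}{50}\{n(m-\theta)-(y_2-y_1)_+\}+\frac{k^2}{10^4}. \tag{6}$$

Integrate over one rectangle, and put $x=x_1\wedge x_2$. For fixed $y_1$, the negative part of $k$ has mass $y_1^2$ and precedes the positive part, whose mass is at most $y_1^2$. Hence $\int k\le0$. Direct integration gives

$$\int(y_2-y_1)_+k\ge\int_0^x\!\!\int_{y_2/2}^{y_2}y_1(y_2-y_1)\,dy_1dy_2=\frac{x^4}{48},$$

$$\int k^2\le\int_0^xy_1^3\,dy_1+4\int_0^x\!\!\int_{y_2}^{2y_2}y_1^2\,dy_1dy_2=\frac{31x^4}{12}.$$

The integral of (6) is thus at most $-19x^4/120000$. Mixing over rectangles proves both assertions. ∎

The last result shows that conditions on the sample size and on the error laws are needed.

**Theorem 5.** *Let $\Theta=[-m,m]$.*

*(a) If $n=1$, an estimator that is never worse than $\delta_0$ under symmetric unimodal densities equals $\delta_0$ almost everywhere.*

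*(b) If $n\le6$, an estimator that is never worse than $\delta_0$ on $\mathcal H_n$ gains nothing at $\theta=0$ under independent symmetric errors $\pm m$. Thus Theorem 1 requires $n\ge7$.*

*(c) For every $n$, $\delta_0$ is admissible in the model of i.i.d., finitely supported errors with mean zero.*

**Proof.** See Appendix.

**Remark 3.** *The smallest sample size for which dominance on $\mathcal H_n$ is possible remains unknown. Finding estimators with the property of Theorem 1 and sizeable gains at moderate $n$ is also open.*

## 5. Appendix

### 5.1. Proof of Lemma 1

Part (a) consists of a direct expansion and Hoeffding's inequality. Part (b) follows from the $L^1$ Berry–Esseen theorem (Chen, Goldstein and Shao, 2011), which bounds the left side by $c_0\sum b_i^3/\tau^2$.

For (c), assume $\tau>0$. Let $\pi$ be the projection onto $[-b,b]$, and put $W_i=W-s_ib_i$. If $|W_i|\le b+b_i$, at least one value of $s_i$ gives $|W|\le b$. Hence

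$$\begin{aligned}E[W\pi(W)]&=\frac12\sum_ib_iE[\pi(W_i+b_i)-\pi(W_i-b_i)]\\&\le\sum_ib_i^2P(|W_i|\le b+b_i)\le2\tau^2P(|W|\le b).\end{aligned}$$

The Paley–Zygmund inequality and (a) give $P(|W|\ge\tau/2)\ge3/16$, so the left side is at least $3\tau^2b/64$. By symmetry, $P(0\le W\le b)\ge3b/256$. ∎

### 5.2. Proof of Lemma 2

Choose successively

$$p_0=\tfrac12P(\tfrac18<Z<\tfrac14),\quad N=\frac{64}{p_0},\quad d_0=\frac1N,\quad M=1+\frac N2,\quad \Lambda=384(N+1),$$

$$p_1=\tfrac12P(\Lambda<Z<\Lambda+1),\quad K=\frac{4N+6}{p_1d_0},\quad n_1=2(\Lambda+1)^2.$$

By Lemma 1(b), there is a $b_0>0$ such that $b\le b_0$ implies

$$P_a(\tfrac18\le e\le\tfrac14)\ge p_0,\qquad P_a(\Lambda\le e\le\Lambda+1)\ge p_1. \tag{7}$$

For $n\ge n_1$ and $|e|\le\Lambda+1$, we have $S\ge1/2$, and hence $\omega\ge m_1/2$.

**Part (a).** We have

$$\Delta g_1=-\omega d\,I_{[D_-=0]}-\omega(2m-d)I_{[D_+=0]}\le0, \tag{8}$$

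the second term being absent for the half-line. Also $|g_2|,|g_3|\le m_1$ and $E_a|\Delta|\le2m_1$. Therefore

$$E_a[\Delta g_0]\le KE_a[\Delta g_1]+2(N+1)m_1^2, \tag{9}$$

which proves (a).

**Part (b).** There are three cases.

*Case 1: $d>\Lambda$.* Here $m_1=1$ and $\omega=S$. On $|e|\le d/2$ we have $\Delta=e$ and $g_2=0$. For fixed $S$, the derivative of $g_3$ with respect to $\bar X$ on this range is at most

$$-S^2/(1+3d/2)^2\le-S^2/(4d^2).$$

Reversing all signs changes $e$ to $-e$ and preserves $S$. Pairing the two outcomes gives

$$E_a[\Delta g_3;|e|\le d/2]\le-\frac{E_a[e^2S^2;|e|\le d/2]}{4d^2}\le-\frac{1-3/n-12/d^2}{4d^2}\le-\frac1{8d^2}.$$

On the complementary event, $\Delta(Ng_2+g_3)$ contributes at most

$$(N+1)E_a[|e|;|e|>d/2]\le\frac{24(N+1)}{d^3}\le\frac1{16d^2}.$$

With (8), this gives $E_a[\Delta g_0]\le-1/(16d^2)\le-\Gamma/16$.

*Case 2: $b\le b_0$, $d\le\Lambda$, and either $d\ge d_0$ or $m\le M$.* If $d\ge d_0$, use the event $-\Lambda-1\le e\le-\Lambda$, on which $D_-=0$. If $m\le M$, use the event $\Lambda\le e\le\Lambda+1$, on which $D_+=0$ because $\Lambda\ge2M$, and note that $2m-d\ge m_1$. Either way, (7) and (8) give

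$$E_a[\Delta g_1]\le-p_1d_0m_1^2/2.$$

By (9), $E_a[\Delta g_0]\le-m_1^2\le-\Gamma$.

*Case 3: $b\le b_0$, $d<d_0$ and $m>M$.* Again $m_1=1$ and $\omega=S$. Since $\Delta\ge-d$, the term $-S\Delta I_{[0<D_-\le S]}$ is always at most $d_0$. When $1/8\le e\le1/4$, we have $0<D_-=d+e\le1/2\le S$, so the term is at most $-1/16$.

The other term of $\Delta g_2$ is $S\Delta I_{[0<D_+\le S]}$. It is at most $|e|I_{[|e|\ge2M-2]}$, whose expectation is at most $1/N$. Hence

$$E_a[\Delta g_2]\le\frac1N-\frac{p_0}{16}+\frac1N=-\frac2N.$$

Since $E_a|\Delta g_3|\le1$, we obtain $E_a[\Delta g_0]\le-1\le-\Gamma$. ∎

### 5.3. Proof of Lemma 4

**Part (a).** Put $h=\tilde\theta-\theta$, so that $|h|\le2$. If $(\theta,a)$ is active, or if $C_a\ge1/\ell$, then at least $n/(4\ell^3)$ of the $a_i$ are at most $2\ell+2$. Consequently there is a $c_\ell>0$ such that, for $0<t\le2$,

$$\sum\arctan(\varepsilon_i-t)\le\sum s_i\arctan a_i-c_\ell nt.$$

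The left side is positive when $h>t$. Lemma 1(a), and the same argument for $-h$, show that $h=O(n^{-1/2})$ in every $L^p$. Under $f$ with $C_f\ge2/\ell$, the event $C_a<1/\ell$ has exponentially small probability, so the same conclusion holds.

The integrands defining $\Phi$ are even and Lipschitz, so $\hat\Phi-\Phi_a=O(|h|)$. Under $f$, also $\Phi_a-\Phi_f=O(n^{-1/2})$ in every $L^p$. In both settings, $\bar\xi=n^{-1}\sum\xi(\varepsilon_i)$ is an average of bounded, independent, centred terms, and is $O(n^{-1/2})$. Taylor's formula gives

$$T-\theta=h(1-\hat\beta^TA_a)+\hat\beta^T\bar\xi+O(h^2).$$

This proves the bound on $T-\theta$. If $J(\Phi_0)\ge1/\ell$, then $\beta^TA=1$ at $\Phi_0$, and the expansion follows by Hölder's inequality.

Finally, if $h>0$, then

$$0\le\sum\arctan(\varepsilon_i-h)\le\sum a_i-n\arctan h\le\sum a_i-nh/2.$$

The case $h<0$ is symmetric, so $|h|\le2\sqrt n\,\sigma$. Since $q(y)\le y^2$, we get $\hat C^{1/2}\le\sqrt n\,\sigma+|h|\le3\sqrt n\,\sigma$. This gives the last assertion.

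**Part (b).** By symmetry, the left side equals $E_a\varphi(|\sqrt n\,e|\wedge L)$. Write $\sqrt n\,e=W_1+W_2$, where $W_1$ collects the terms with $a_i\le2\ell$. It has variance at least $C_a$ and coefficients at most $2\ell/\sqrt n$.

Conditionally on $W_2$, Lemma 1(b) replaces $W_1$ by a normal variable at a cost $O(n^{-1/2})$. Shifting a centred normal variable, or increasing its variance, stochastically increases its absolute value. The expectation is therefore at least $E\varphi(\sqrt{C_a}|Z|\wedge L)-o(1)$. Removing the truncation costs at most $3C_a^2/L^2\le48\ell^4/L^2$.

**Part (c).** Integration by parts gives $A_f=\int\xi\eta_ff$. Hence

$$J_f=\mathcal I_f-\min_{x\in\mathbb R^\ell}\big\{\|x^T\xi-\eta_f\|^2_{L^2(f)}+\|x\|^2/\ell\big\},$$

with the minimum attained at $\kappa_f$. The span of the $\xi_j$ is dense in the odd part of $L^2(f)$, so the minimum tends to zero. This yields the first three limits. The last is monotone convergence. The inequality $\mathrm{Var}(f)\,\mathcal I_f\ge1$ is the Cramér–Rao bound, in which equality requires a linear score. ∎

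### 5.4. Proof of Theorem 5

**Part (a).** Use errors uniform on $[-a,a]$. Letting $a\to0$ at Lebesgue points gives $\delta(x)=x$ almost everywhere on $[-m,m]$. Suppose that $\delta=\delta_0$ almost everywhere on $[-y,y]$, with $y\ge m$. Take $\theta=m$ and $a=m+y$. Since $\delta_0$ has zero loss on $(y,y+2m]$, so must $\delta$, almost everywhere. Reflection and induction finish the proof.

**Part (b).** Let $x\in\{-m,m\}^n$ have negative mean. As $n\le6$, at most two of its coordinates equal $m$. Take $\theta=-m$, with errors $\pm2m$ in those coordinates and $0$ in the others. Every possible sample other than $x$ gives $\delta_0=-m$, which has zero loss. Hence $\delta(x)\le\delta_0(x)<0$, and $\delta(x)^2\ge\delta_0(x)^2$.

This last inequality holds by reflection when the mean is positive, and trivially when it is zero. Averaging over $x$ gives the claim.

**Part (c).** Let $\delta$ be never worse than $\delta_0$. Projecting onto $\Theta$ and averaging over permutations cannot increase its risk. It therefore suffices to show that $\delta=\delta_0$ when $\delta$ is $\Theta$-valued and permutation invariant.

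Suppose that they differ at a sample with distinct values $y_1,\dots,y_j$. Among the count vectors of samples from these values at which they differ, take the lexicographically largest. Let $\theta$ be the corresponding value of $\delta_0$, so that $\delta$ has strictly larger loss there.

Give $y_i$ probability proportional to $z^{(n+1)^{j-i}}$. As $z\to\infty$, every other count vector at which the estimators differ has negligible probability relative to the chosen one. So for large $z$, the expected loss of $\delta$ at $\theta$ exceeds that of $\delta_0$.

As in Bahadur and Savage (1956), one further atom of arbitrarily small mass makes the mean equal to $\theta$. Since the losses are bounded, the strict inequality persists, a contradiction. ∎
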